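\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Res}{\mathcal R}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Accelerated rearrangement for the heat content]{Accelerated rearrangement for the heat content:\\ convergence to smooth cube-root and hyperbolic curvature flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the accelerated rearrangement method (ARM) of Kao, Mohammadi and Osting for minimizing the heat lost by a set in $\R^d$, $d\ge2$, during a short time $h$. Without momentum this is the Merriman--Bence--Osher scheme, which has time step $h$. We show that ARM does not follow the inertial flow suggested by Nesterov's method. It follows motion by the cube root of the mean curvature, with time step $h^{2/3}$, as long as that flow is smooth and its velocity vanishes nowhere. For convex plane curves this is affine curve shortening. For a shrinking ball, no choice of momentum weights in $[0,1]$ improves the exponent $2/3$. We then show that a pointwise change of variables restores the full square-root speedup. The new method has time step $h^{1/2}$ and converges to hyperbolic mean curvature flow with friction $3/t$, as long as that flow is smooth, with no sign condition. Both convergence theorems come with rates and allow a volume constraint, although for ARM the velocity condition then requires a disconnected boundary.
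\end{abstract}

\maketitle

\section{Introduction}
Many design problems ask how two materials should be placed so that a convex functional, defined through a PDE, is as large as possible. The work done by a load on a membrane, the reciprocal of its principal eigenvalue, and the heat retained by a hot inclusion are functionals of this kind. The usual algorithm is the rearrangement method (RM), which replaces the current phase by a superlevel set of the derivative of the objective. For the Poisson problem, RM is known to converge in one dimension \cite{KMO21}, for large volume fractions \cite{CMP}, and near local optimizers on the two-dimensional torus \cite{FM}.

Kao, Mohammadi and Osting \cite{KMO} recently proposed an accelerated rearrangement method (ARM), which thresholds an extrapolation of the last two derivatives, together with a restarted version (RARM). Both outperform RM in their experiments. Their rate analysis, however, is one-dimensional and concerns a modified scheme that extrapolates the \emph{position} of the phase. They leave the size of the speedup in higher dimensions open. For gradient methods the speedup is explained by a continuum limit. With step size $h$, gradient descent advances by time $h$ along $\dot x=-\nabla F(x)$, whereas Nesterov's method \cite{Nes} advances by time $h^{1/2}$ along $\ddot x+\frac3t\dot x=-\nabla F(x)$ \cite{SBC}. We ask whether ARM does the same when a whole interface has to move.

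We study this question for the heat content. Here RM is the Merriman--Bence--Osher (MBO) scheme \cite{MBO}, whose variational structure was found by Esedo\u{g}lu and Otto \cite{EO}. Its convergence to mean curvature flow was proved by comparison arguments in \cite{Ev,BG} and, for smooth flows, without them in \cite{SY}. The volume-preserving version \cite{RW} converges under an assumption on the energies \cite{LS}. Inertial curvature flows are studied in \cite{GP,LeS} and are used for contour optimization in \cite{YS}. Two lines of work are closest to ours. Akande et al.\ \cite{Ak} add momentum to the Ginzburg--Landau functional and derive a sharp-interface limit formally. Ginder and Svadlenka \cite{GS} approximate hyperbolic mean curvature flow by alternating a wave equation with redistancing, and justify the scheme formally; damping is added in \cite{GK}. We know of no earlier convergence proof for an MBO-type scheme with momentum.

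\subsection*{Formulation of the heat content problem.}
Let $d\ge2$ and $h=\e^2>0$, and let $G(x)=(4\pi h)^{-d/2}e^{-|x|^2/4h}$. For a bounded set $D\subset\R^d$ of positive measure, put
\[
u_D=G*\chi_D,\qquad J(\chi_D)=\frac12\int_Du_D,\qquad Q(D)=\int_{\R^d\setminus D}u_D=|D|-2J(\chi_D).
\]
The functional $J(f)=\frac12\int f\,G*f$ is convex, and $J'(\chi_D)=u_D$. For smooth $D$, the lost heat satisfies
\begin{equation}\label{e:per}
Q(D)=\sqrt{h/\pi}\,\bigl(\Per(D)+o(1)\bigr)\qquad\text{as }h\to0.
\end{equation}
The \emph{constrained problem} is to minimize $Q$, or equivalently to maximize $J$, at fixed volume. It is a whole-space version of the two-phase problem of \cite{KMO}, with phase values $0$ and $1$. In the \emph{free problem} we decrease $Q$ with no constraint, as the original MBO scheme does.

Across a flat interface, $u_D$ has the profile $\Psi(\cdot/\e)$, where
\[
\Psi(s)=\frac1{\sqrt{4\pi}}\int_{-\infty}^se^{-r^2/4}\,dr.
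\]
Set $U_D=\Psi^{-1}(u_D)$, and write $u_k,U_k$ when $D=D_k$. Given $D_0$, we consider the iteration
\begin{equation}\label{e:scheme}
g_k=(1+\theta_k)\varphi(U_k)-\theta_k\varphi(U_{k-1}),\qquad D_{k+1}=\{g_k>c_k\}.
\end{equation}
In the free problem $c_k=0$, and in the constrained problem $c_k$ is determined by $|D_{k+1}|=|D_0|$. The weights are $\theta_0=0$ and $\theta_k=k/(k+\alpha)$ for $k\ge1$, with $\alpha\ge0$ fixed. The choice in \cite{KMO} is $\alpha=3$. We use two functions $\varphi$.
\begin{itemize}
\item \emph{ARM}: $\varphi(s)=\int_0^se^{-r^2/4}dr=s-s^3/12+O(s^5)$. Then $\varphi(U_k)=\sqrt{4\pi}(u_k-\frac12)$, so \eqref{e:scheme} thresholds $u_k+\theta_k(u_k-u_{k-1})$. This is the method of \cite{KMO}.
\item The \emph{straightened ARM (SARM)}, which we propose: $\varphi(s)=s$.
\end{itemize}
Each costs one convolution and one thresholding per step. Inverting the transition profile is a familiar device for the Allen--Cahn equation \cite{ESS}. Since $\e U_D$ approximates the signed distance to $\partial D$, SARM extrapolates the position of the interface, as do the modified scheme of \cite{KMO} and the scheme of \cite{GS}. It needs neither a parametrization nor redistancing.

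\subsection*{Summary of results and outline.}
Let $V$ be the inward normal velocity, $H$ the mean curvature, and $\lambda(t)$ the multiplier of the volume constraint, with $\lambda=0$ in the free problem. The first row of the following table is the known behavior of RM, and we prove the other two.
\[
\begin{array}{llll}
\text{method}&\text{time per step}&\text{limiting flow}&\text{assumption}\\ \hline
\text{RM}&h&V=H-\lambda&\\
\text{ARM}&h^{2/3}&V^3=2(H-\lambda)&\text{smooth flow, }V\ne0\\
\text{SARM}&h^{1/2}&\partial_tV+\frac\alpha tV=H-\lambda&\text{smooth flow}
\end{array}
\]
A formal computation shows where the exponents come from. If the interface moves inward by $\e a_k$ in step $k$, then \eqref{e:scheme} reads
\[
(1+\theta_k)\varphi(a_k-\e H)-\theta_k\varphi(a_k+a_{k-1}-\e H)\approx-\e\lambda.
\]
For SARM this is Nesterov's recursion $a_k-\theta_ka_{k-1}\approx\e(H-\lambda)$. For ARM, the cubic term of $\varphi$ adds a drag $a_k^3/2$ to the left side. The interface therefore reaches a terminal speed of order $\e^{1/3}$, and inertia disappears from the limit.

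Theorems~\ref{t:ARM} and~\ref{t:SARM} make this rigorous. The scheme is not monotone, so we follow Strang's strategy for nonlinear difference schemes \cite{St}. We construct approximate orbits of arbitrary accuracy in Section~\ref{s:approx} and prove an $L^2$ stability estimate in Section~\ref{s:stab}. In Section~\ref{s:restart} we show, for the free problem, that the restart test of \cite{KMO} is never triggered along these ARM orbits, and that no weights in $[0,1]$ improve the exponent $2/3$ for a ball. Section~\ref{s:ex} gives examples, including asymptotically exact iteration counts for a constrained problem. Section~\ref{s:disc} lists what remains open.

\section{Continuum limits of the accelerated methods}
Let $n=d-1$, and let $M$ be a closed $n$-manifold, possibly disconnected. A \emph{smooth flow} consists of smooth maps $X\colon M\times[0,T]\to\R^d$ and $\lambda\colon[0,T]\to\R$ such that $X(\cdot,t)$ embeds $M$ as the boundary of a smooth bounded open set $D(t)$, and $\partial_tX=V\nu$. Here $\nu$ is the inner unit normal. We write $H$ for the sum of the principal curvatures, taken positive for a ball. In the free problem we require $\lambda=0$. In the constrained problem we require $|D(t)|$ to be constant, so that $\int V\,dS=0$. The Hausdorff distance is denoted by $d_H$.

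\subsection{Convergence to smooth flows}

\begin{thm}[Continuum limit of ARM]\label{t:ARM}
Consider either the free or the constrained problem. Suppose that a smooth flow satisfies
\begin{equation}\label{e:cube}
V^3=2(H-\lambda),\qquad V\ne0\quad\text{everywhere on }M\times[0,T].
\end{equation}
Then for small $h$ and $kh^{2/3}\le T$, the ARM iterates with $D_0=D(0)$ are well defined, have smooth boundaries, and satisfy
\[
d_H\bigl(\partial D_k,\partial D(kh^{2/3})\bigr)+\bigl|D_k\,\triangle\,D(kh^{2/3})\bigr|\le Ch^{1/3}|\log h|.
\]
Moreover, $\sqrt{\pi/h}\,Q(D_k)-\Per(D(kh^{2/3}))\to0$ uniformly in these $k$.
\end{thm}

\begin{thm}[Continuum limit of SARM]\label{t:SARM}
Consider either the free or the constrained problem. Suppose that a smooth flow satisfies
\begin{equation}\label{e:hyp}
\partial_tV+\frac\alpha tV=H-\lambda\quad\text{for }0<t\le T,\qquad V(\cdot,0)=0.
\end{equation}
Then for small $h$ and $kh^{1/2}\le T$, the SARM iterates with $D_0=D(0)$ are well defined, have smooth boundaries, and satisfy
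\[
d_H\bigl(\partial D_k,\partial D(kh^{1/2})\bigr)+\bigl|D_k\,\triangle\,D(kh^{1/2})\bigr|\le Ch^{1/2}|\log h|.
\]
Moreover, $\sqrt{\pi/h}\,Q(D_k)-\Per(D(kh^{1/2}))\to0$ uniformly in these $k$.
\end{thm}

The constants depend only on the flow and on $\alpha$. For $\alpha=0$, Theorem~\ref{t:SARM} gives a convergent threshold scheme for the undamped flow started from rest.

\begin{rem}
The existence of the flow is a hypothesis of both theorems. We indicate why it is a natural one. The free flow \eqref{e:cube} is strictly parabolic when $H\neq0$. From a smooth uniformly convex set, it stays smooth and strictly convex until it contracts to a point \cite{Sch}. For any smooth $D(0)$, equation \eqref{e:hyp} for a normal graph $y$ over $\partial D(0)$ is a quasilinear wave equation $y_{tt}+\frac\alpha ty_t=F$. In the constrained case, $\lambda$ is the mean of $H(1-V^2)$. The friction has a favorable sign in the standard Sobolev estimates for short-time existence, and the formula $y_t(t)=t\int_0^1s^\alpha F(st)\,ds$ gives smoothness at $t=0$.
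\end{rem}

We prove the two theorems together, using the scales
\[
\sigma=\begin{cases}\e^{1/3}&\text{for ARM},\\1&\text{for SARM},\end{cases}
\qquad\tau=\e\sigma,\qquad\beta=\e/\sigma,\qquad\eta=\beta\log(1/\e),\qquad t_k=k\tau.
\]
Thus $\tau\beta=\e^2$ and $\tau\le\e\le\beta\le\sigma$. For ARM $\tau=\beta^2$, and for SARM $\tau=\beta=\e$. We consider only steps with $t_{k+1}\le T$. It suffices to argue along an arbitrary sequence $\e\to0$. The constants $c,C>0$ are independent of $k$ and of small $\e$.

Since $0\le\theta_k\le1$ and $1-\theta_k\le C/(k+1)$, any sequence in a normed space with $x_{-1}=0$ satisfies
\begin{equation}\label{e:weights}
x_k-\theta_kx_{k-1}=O(\mu)\ \text{ for all }k\quad\Longrightarrow\quad(1-\theta_k)x_k=O(\mu),\quad x_k-x_{k-1}=O(\mu).
\end{equation}
Indeed, the hypothesis gives $x_k=O((k+1)\mu)$.

Smoothness of maps on $C^\infty(M)$ is understood as in \cite[Part I]{Ham}: all directional derivatives exist and are jointly continuous. The maps below are built from differentiation, composition, inversion of diffeomorphisms and integration, and are smooth in this sense. Bounded subsets of $C^\infty(M)$ are relatively compact, so Taylor remainders are uniform on them.

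\begin{lem}\label{l:profile}
Let $D$ be smooth and bounded, and let $r$ be its signed distance function, positive inside.
\begin{enumerate}
\item[(i)] For $q\in\partial D$ and bounded $s$,
\[
U_D(q+\e s\nu(q))=s-\e H(q)+\e^2\Phi(q,s,\e),
\]
where $\Phi$ is smooth up to $\e=0$ and depends smoothly on the embedding of $\partial D$.
\item[(ii)] Fix $C_0$, and suppose $\{r>C_0\e\}\subset D'\subset\{r>-C_0\e\}$. Then $\e U_{D'}(x)/r(x)\to1$ as $|r(x)|/\e\to\infty$, uniformly in small $\e$, in $D'$, and in compact families of sets $D$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $q=0$ and $\nu(q)=e_d$. Near $q$ we have $D=\{x_d>\psi(x')\}$, with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\Delta\psi(0)=H(q)$. Multiply $\psi$ by a cutoff to define it on $\R^n$. Replacing $D$ by the epigraph of $\psi$ changes $u_D(\e se_d)$ by a term that is exponentially small together with all its derivatives. For the epigraph, the value is
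\[
(4\pi)^{-n/2}\int_{\R^n}e^{-|\xi|^2/4}\,\Psi\bigl(s-\psi(\e\xi)/\e\bigr)\,d\xi=\Psi(s)-\e H(q)\Psi'(s)+O(\e^2).
\]
The integral is smooth in $(s,\e,\psi)$ up to $\e=0$. Now apply $\Psi^{-1}$.

(ii) Let $s=r(x)/\e$ be large and positive. Then $B(x,(s-C_0)\e)\subset D'$, while $B(x,(s+C)\e)\setminus D'$ contains a ball of radius $\e$. Hence
\[
ce^{-(s+C)^2/4}\le1-u_{D'}(x)\le Cs^de^{-(s-C_0)^2/4}.
\]
The claim follows from $\log(1-\Psi(U))\sim-U^2/4$. The case of negative $s$ is symmetric.
\end{proof}

Integrating across the interface, the lemma also gives \eqref{e:per}, uniformly on compact families.

\subsection{Approximate orbits of arbitrary accuracy}\label{s:approx}
In this subsection, a function on $M$ is $O(\mu)$ if each of its $C^j$ norms is at most $C_j\mu$. For small $y\in C^\infty(M)$, let $\Sigma(t,y)$ be the surface parametrized by $X(\cdot,t)+y\nu(\cdot,t)$.

\begin{prop}\label{p:approx}
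Assume the hypotheses of Theorem~\ref{t:ARM} or~\ref{t:SARM}, and fix $N$. There are functions $y_k$ and levels $\bar c_k$ with
\[
y_0=0,\qquad y_k=O(\eta),\qquad y_{k+1}-y_k=O(\tau),\qquad\bar c_k=O(\e),
\]
for which the following holds. Let $\bar D_k$ be the set bounded by $\Sigma_k=\Sigma(t_k,y_k)$, and form $\bar u_k,\bar U_k,\bar g_k$ from these sets. Then
\[
|\bar g_k-\bar c_k|\le\e^N\quad\text{on }\Sigma_{k+1}.
\]
In the free problem $\bar c_k=0$, and in the constrained problem $\bigl||\bar D_k|-|D_0|\bigr|\le\e^N$. For ARM there is a constant $K$ such that $\dist(\Sigma_{k+1},\Sigma_k)\ge c\tau$ for $k\ge K/\beta$.
\end{prop}

\begin{proof}
Put $w_k=(y_{k+1}-y_k)/\tau$. To give the formulas a meaning at $k=0$, extend $X$ smoothly to small negative times. The surface $\Sigma_{-1}$ has no effect, because $\theta_0=0$.

\smallskip\noindent\emph{Step 1: the residual.}
Abbreviate $(\theta,t,y,w,w')=(\theta_k,t_{k+1},y_{k+1},w_k,w_{k-1})$. The quantities $V,\nu,H,dS$, the Laplace--Beltrami operator $\Delta$ and the mean value $\avg$ refer to the flow at time $t$. The quantities $\nu_y,H_y,dS_y$ refer to $\Sigma(t,y)$. Set
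\[
A=\nu\cdot\nu_y,\qquad Z=y\,(\partial_t\nu\cdot\nu_y)/A.
\]
Both $A-1$ and $Z$ vanish to second order at $y=0$, since $\partial_t\nu\perp\nu$. The signed distance from the point $X+y\nu$ to $\Sigma(t-s,y-sw)$ is
\begin{equation}\label{e:dist}
sA(V+w+Z)+s^2\cdot\bigl(\text{a smooth function of }(s,t,y,w)\bigr).
\end{equation}
Apply this with $s=\tau$ for $\Sigma_k$, and with $s=2\tau$ and $(w+w')/2$ in place of $w$ for $\Sigma_{k-1}$. Lemma~\ref{l:profile}(i) and $\e^2=\tau\beta$ give
\begin{equation}\label{e:IS}
\e^{-1}\bar g_k(X+y\nu)=A\,I_k+S,\qquad I_k=\frac{w-\theta w'+(1-\theta)(V+Z)}{\beta}.
\end{equation}
Here $S$ is a smooth function of $(\theta,t,y,w,w')$ and of the small parameter, which is $\sigma$ for ARM and $\e$ for SARM. For ARM, expanding $\varphi$ gives
\begin{equation}\label{e:SA}
S=\mathcal N_\theta\bigl(A(V+w+Z),A(V+w'+Z)\bigr)-H_y+\beta\cdot\text{smooth},
\end{equation}
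where $\mathcal N_\theta(v,v')=\frac1{12}\bigl(\theta(v+v')^3-(1+\theta)v^3\bigr)$. For SARM,
\begin{equation}\label{e:SS}
S=S_2(\theta,t,y,w,w')-H_y+\beta\cdot\text{smooth},
\end{equation}
where $S_2$ comes from the coefficient of $s^2$ in \eqref{e:dist}.

We need $S_2$ to first order at $y=w=w'=0$. There the distance \eqref{e:dist} is $sV-\frac12s^2\partial_tV+O(s^3)$, so $S_2=\frac12(3\theta-1)\partial_tV$. The point of $\partial D(t-s)$ nearest to $X(p,t)$ is $X(p',t-s)$ with $p'=p+O(s^2)$. The first variation of the distance in the direction $(\dot y,\dot w)$ is therefore
\[
\dot y(p)\,\nu(p,t)\cdot\nu(p',t-s)-(\dot y-s\dot w)(p').
\]
Its coefficient of $s^2$ is a first-order differential operator applied to $\dot y$ alone, and so the same is true of the first variation of $S_2$. The first variation of $H_y$ is $\Delta\dot y$ plus a term of order zero.

Next we choose the level $\bar c_k=-\e\Lambda$. In the free problem, $\Lambda=0$. In the constrained problem, let $W_k=(|\bar D_k|-|\bar D_{k+1}|)/\tau$. By the first variation of volume,
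\[
W_k=\int A(V+w+Z)\,dS_y+\tau\cdot\text{smooth},\qquad
\frac{W_k-\theta W_{k-1}}\beta=\int A\,I_k\,dS_y+\frac\tau\beta S',
\]
with $S'$ a smooth scalar function of the same variables as $S$. Define the smooth function
\[
\Lambda=\frac1{\int dS_y}\Bigl(-\int S\,dS_y+\frac\tau\beta S'+\Gamma W_k\Bigr).
\]
The last term stabilizes the constraint, in the manner of \cite{Bau}. We take $\Gamma=0$ for SARM and choose $\Gamma>0$ for ARM in Step 3. The residual is
\[
\Res_k=I_k+\frac{S+\Lambda}A=\frac{\bar g_k(X+y\nu)-\bar c_k}{\e A}.
\]
In the constrained problem it satisfies
\begin{equation}\label{e:vol}
\frac{W_k-\theta_kW_{k-1}}\beta+\Gamma W_k=\int A\,\Res_k\,dS_y.
\end{equation}
If $\Res_k=O(\mu)$ for all $k$, then $W_k=O((k+1)\mu)$, and hence $|\bar D_k|-|D_0|=O(\mu/\tau)$. It therefore suffices to make $\Res_k$ smaller than any prescribed power of $\e$.

\smallskip\noindent\emph{Step 2: a first approximation.}
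We construct $w^0_k$ such that $y^0_k=\tau\sum_{0\le j<k}w^0_j$ satisfies
\begin{equation}\label{e:first}
y^0_k=O(\eta),\qquad w_k^0=O(1),\qquad\frac\tau\beta\,w^0_k=O(\eta),\qquad\Res_k(y^0)=O(\eta).
\end{equation}
The third bound implies $(1-\theta_k)y^0_{k+1}/\beta=O(\eta)$. The term containing $Z$ in $I_k$ is then $O(\eta^2)$.

\emph{SARM.} We have $(k+1)(1-\theta_k)=\alpha+O(1/(k+1))$, and $V/t$ is smooth. For the zero sequence, \eqref{e:hyp} and \eqref{e:SS} therefore give $I_k+S+\lambda=O(1/(k+1))$. In the constrained problem, $\Res_k(0)$ differs from this function by a constant and has mean zero by \eqref{e:vol}. So $\Res_k(0)=O(1/(k+1))$ in both problems. Define
\[
w^0_{-1}=0,\qquad w^0_k-\theta_kw^0_{k-1}=-\beta\,\Res_k(0).
\]
Then $w^0_k=O(\eta)$, and \eqref{e:first} follows from the smoothness of $(S+\Lambda)/A$.

\emph{ARM.} The scheme starts from rest, so there is an initial layer. Write $V^k=V(\cdot,t_{k+1})$. Let $v_{-1}=0$, and solve pointwise
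\begin{equation}\label{e:layer}
\frac{v_k-\theta_kv_{k-1}}\beta+\frac12v_k^3=\frac12(V^k)^3+\ell_k.
\end{equation}
In the free problem $\ell_k=0$. In the constrained problem, $\ell_k$ is the unique constant for which $\avg v_k=0$. We claim that
\begin{equation}\label{e:decay}
e_k:=v_k-V^k=O\Bigl(\frac1{1+\beta k}\Bigr).
\end{equation}

First, $v_k$ is uniformly bounded. In the free problem this follows from $|v_k|+\frac\beta2|v_k|^3\le|v_{k-1}|+C\beta$. In the constrained problem, each difference $o_k=|v_k(p)-v_k(q)|$ satisfies $o_k+\frac\beta8o_k^3\le o_{k-1}+C\beta$, and $v_k$ has mean zero. Next,
\begin{equation}\label{e:e}
\frac{e_k-\theta_ke_{k-1}}\beta+\frac{v_k^2+v_kV^k+(V^k)^2}2\,e_k=\ell_k+O\Bigl(\frac1{\beta(k+1)}\Bigr).
\end{equation}
The coefficient of $e_k$ in the second term is at least $\frac38(V^k)^2\ge c$. We use the following elementary fact. If $x_k\geq0$ is bounded for $k\le K/\beta$, and $x_k\le(1-c\beta)x_{k-1}+C\beta/(1+\beta k)$ afterwards, then $x_k\le C'/(1+\beta k)$.

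Pairing \eqref{e:e} with $e_k$ in $L^2(dS)$ removes $\ell_k$. Consecutive area elements agree up to a factor $1+O(\beta^2)$, so the fact gives \eqref{e:decay} in $L^2$. In the constrained problem, averaging \eqref{e:layer} then gives
\[
|\ell_k|\le C\|e_k\|_{L^2}+C\beta\le C/(1+\beta k).
\]
Using \eqref{e:e} pointwise, we obtain \eqref{e:decay} in $C^0$. Fix $K\geq 1$ such that $v_k^2\ge c$ for $k\ge K/\beta$.

We treat derivatives $\partial^j$ in local charts by induction on their order. Differentiating \eqref{e:layer} gives a recursion for $\partial^jv_k$ with coefficient $\frac32v_k^2\ge0$ and bounded right side. Hence $\partial^jv_k$ is bounded for $k\le K/\beta$. For larger $k$, differentiating \eqref{e:e} gives a recursion for $\partial^je_k$ with coefficient $\frac32v_k^2\ge c$ and right side bounded by $C/(1+\beta k)$. This proves \eqref{e:decay}.

Take $w^0_k=e_k$ for $k\ge-1$. The first three bounds in \eqref{e:first} follow from \eqref{e:decay}. By \eqref{e:layer} and \eqref{e:weights}, both $v_k-v_{k-1}$ and $(1-\theta_k)v_k$ are $O(\beta)$. Therefore
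\[
I_k=\frac{v_k-\theta_kv_{k-1}}\beta+O(\eta),\qquad S=\frac12v_k^3-H+O(\eta),\qquad I_k+S=\ell_k-\lambda+O(\eta).
\]
This settles the free problem. In the constrained problem, it shows that $\Res_k$ is a constant plus $O(\eta)$. Since $\avg I_k=O(\eta)$ and $W_k=O(\eta)$, the definition of $\Lambda$ gives $\avg\Res_k=O(\eta)$. So \eqref{e:first} holds in this case too.

\smallskip\noindent\emph{Step 3: linearization.}
Suppose that $w_k=w^0_k+O(\eta)$. Consider a correction $\dot y$, with difference quotients $\dot w$, such that
\begin{equation}\label{e:corr}
\dot y_0=\dot w_{-1}=0,\qquad\dot w_k=O(\mu),\qquad\dot w_k-\theta_k\dot w_{k-1}=O(\beta\mu),
\end{equation}
where $\mu\le\eta$. We claim that $\Res_k(y+\dot y)=\Res_k(y)+\mathcal L_k\dot y+O(\eta\mu)$, with
\[
\mathcal L_k\dot y=\frac{\dot w_k-\theta_k\dot w_{k-1}}\beta+\mathcal B_k\dot w_k-\Delta\dot y_{k+1}+\mathcal C_k\dot y_{k+1}
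\]
and the operators $\mathcal B_k,\mathcal C_k$ described below.

The term containing $Z$ in $I_k$ changes by $O(\eta\mu)$, because $(1-\theta_k)y_{k+1}/\beta=O(\eta)$ and $(1-\theta_k)\dot y_{k+1}/\beta=O(\mu)$. With the same error, we may evaluate the derivative of $(S+\Lambda)/A$ at small parameter zero and $(y,w,w')=(0,w^0_k,w^0_{k-1})$; for SARM we may evaluate it at $(0,0,0)$. By \eqref{e:weights}, we may also replace $\dot w_{k-1}$ by $\dot w_k$ in this derivative.

By Step 1, $\mathcal C_k$ is then a first-order operator with $O(1)$ coefficients, plus a scalar linear functional coming from $\Lambda$. For SARM, $\mathcal B_k$ is such a functional alone. By compactness, these functionals are uniformly bounded on some Sobolev space. For ARM, we have $(\partial_v+\partial_{v'})\mathcal N_{\theta_k}(v_k,v_{k-1})=b_k+O(\beta)$ with $b_k=\frac32v_k^2$. We therefore take
\[
\mathcal B_kf=b_kf\quad\text{(free)},\qquad\mathcal B_kf=b_kf-\avg(b_kf)+\Gamma\avg f\quad\text{(constrained)}.
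\]
This proves the claim. The functions $b_k$ do not depend on $\Gamma$, so we can fix $\Gamma\ge\sup b_k$. Young's inequality then gives
\begin{equation}\label{e:coer}
\int f\,\mathcal B_kf\,dS\ge\frac12\int b_kf^2\,dS.
\end{equation}

\smallskip\noindent\emph{Step 4: the linear problem.}
We show that $\mathcal L_k\dot y=F_k$, with $F_k=O(\mu)$, has a solution satisfying \eqref{e:corr}. By linearity we take $\mu=1$, and we drop the dots. For large $l$, use the inner product and norms
\[
(f,g)=\int(\Delta^lf\,\Delta^lg+\Gamma_lfg)\,dS,\qquad|f|^2=(f,f),\qquad|f|_+^2=((1-\Delta)f,f).
\]
These norms are equivalent to those of $H^{2l}$ and $H^{2l+1}$, and they change by a factor $1+O(\tau)$ per step. We have $|\mathcal B_kf|\le C|f|$ and $|\mathcal C_kf|\le C|f|_+$. For ARM and $k\ge K/\beta$ we also have $(\mathcal B_kf,f)\ge c|f|^2$, once the constant $\Gamma_l$ is large. This follows from \eqref{e:coer} and interpolation, since $b_k\ge c$ and $[\Delta^l,b_k]$ has order $2l-1$.

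The equation for $w_k$ has the operator $\beta^{-1}+\mathcal B_k-\tau\Delta+\tau\mathcal C_k$. It is elliptic of index zero, and coercive for small $\e$. Hence it has a unique smooth solution. Pairing the equation with $2\tau w_k=2(y_{k+1}-y_k)$ gives
\[
\frac\tau\beta\bigl(|w_k|^2-|w_{k-1}|^2\bigr)+|y_{k+1}|_+^2-|y_k|_+^2+2\tau(\mathcal B_kw_k,w_k)\le C\tau|w_k|\bigl(|y_{k+1}|_++1\bigr).
\]
Let $\mathcal E_k=1+\frac\tau\beta|w_k|^2+|y_{k+1}|_+^2$. In all cases $\mathcal E_k\le(1+C\beta)\mathcal E_{k-1}$. This covers every step of SARM and the first $K/\beta$ steps of ARM. In the later steps of ARM, the coercive term absorbs $|w_k|$, and $\mathcal E_k\le(1+C\tau)\mathcal E_{k-1}$. Thus $\mathcal E_k\le C$ for each $l$, and $y_k=O(1)$.

Now move the terms in $y$ to the right side and pair with $w_k$. This gives $|w_k|\le(1+C\beta)|w_{k-1}|+C\beta$ in all cases, and $|w_k|\le(1-c\beta)|w_{k-1}|+C\beta$ in the later steps of ARM. Hence $w_k=O(1)$. The equation itself gives $w_k-\theta_kw_{k-1}=O(\beta)$.

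\smallskip
Finally, start from $y^0$ and repeatedly add the solution of $\mathcal L_k\dot y=-\Res_k(y)$. By Steps 3 and 4, each correction gains a factor $\eta$ in the residual, so finitely many corrections suffice. They change $y_k$ and $w_k$ by $O(\eta)$. For ARM, \eqref{e:dist} shows that the signed distance from $\Sigma_{k+1}$ to $\Sigma_k$ is $\tau(v_k+O(\eta))$. This gives the last assertion.
\end{proof}

\subsection{Stability of the approximate orbits}\label{s:stab}
From now on, $O(\cdot)$ denotes a pointwise bound.

\begin{prop}\label{p:stab}
Take $N=2d+7$ in Proposition~\ref{p:approx}. For small $\e$, the iterates $D_k$ are well defined. Each is bounded by a smooth normal graph $\{q+z_k(q)\nu_k(q):q\in\Sigma_k\}$, where $\nu_k$ is the inner normal of $\Sigma_k$ and $|z_k|\le\zeta:=\e^{d+4}$.
\end{prop}

\begin{proof}
We argue by induction, and assume the conclusion up to index $k$. We have $z_0=0$. Since $\theta_0=0$, we may put $\Sigma_{-1}=\Sigma_0$ and $z_{-1}=0$. Let $\rho=\e^N=\zeta^2/\e$.

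\smallskip\noindent\emph{Step 1: geometry.}
The surface $\Sigma_{k+1}$ is a normal graph over $\Sigma_k$. Its height, which we call $\e a_k$, has $C^2$ norm $O(\tau)$. We use these graphs to identify consecutive surfaces. The identification changes Euclidean distances by a factor $1+O(\tau)$, and it changes normals and mean curvatures by $O(\tau)$. With $H$ now denoting the mean curvature of $\Sigma_k$, we have
\begin{equation}\label{e:area}
dS_{k+1}=\bigl(1-\e a_kH+O(\e^2)\bigr)dS_k,\qquad dS_{k-1}=\bigl(1+\e a_{k-1}H+O(\e^2)\bigr)dS_k.
\end{equation}
If $x\in\Sigma_{k+1}$ corresponds to $p\in\Sigma_k$ and to $p'\in\Sigma_{k-1}$, then
\begin{equation}\label{e:pts}
x=p+\e a_k\nu_k(p)=p'+\e(a_k+a_{k-1})\nu_{k-1}(p')+O(\tau^2).
\end{equation}
By Lemma~\ref{l:profile}(i), $\bar U_k(x)=a_k+O(\e)$ and $\bar U_{k-1}(x)=a_k+a_{k-1}+O(\e)$. For both methods $\varphi(U)=U+O(\e)$ at these values, and $\bar g_k(x)=O(\e)$. Together with \eqref{e:weights}, this gives
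\begin{equation}\label{e:a}
a_k-\theta_ka_{k-1}=O(\e),\qquad a_k-a_{k-1}=O(\e),\qquad(1-\theta_k)a_k=O(\e).
\end{equation}

\smallskip\noindent\emph{Step 2: the next iterate is a graph.}
Let $r$ be the signed distance to $\Sigma_{k+1}$. By Lemma~\ref{l:profile}(ii), there is a constant $s_0$ such that $g_k\ge1$ on $\{r\ge s_0\e\}$ and $g_k\le-1$ on $\{r\le-s_0\e\}$. In the remaining layer, differentiate along the normals of $\Sigma_{k+1}$. Lemma~\ref{l:profile}(i) gives $\e\partial_\nu\bar U_j=1+O(\e)$ for $j=k-1,k$. Hence
\[
\e\partial_\nu\bar g_k=(1+\theta_k)\varphi'(\bar U_k)-\theta_k\varphi'(\bar U_{k-1})+O(\e)\in[c,C].
\]
For ARM, the lower bound uses $\bar U_k-\bar U_{k-1}=O(\sigma)$. In the layer we also have
\[
|\nabla^2\bar g_k|\le C/\e^2,\qquad|g_k-\bar g_k|\le C\zeta/\e,\qquad|\nabla(g_k-\bar g_k)|\le C\zeta/\e^2.
\]
So $g_k$ increases along each normal segment with slope comparable to $1/\e$. Every level in $(-1,1)$ therefore defines a smooth normal graph. The enclosed volume decreases with the level, at a rate comparable to $\e$. The level $\bar c_k$ gives a graph of height $O(\zeta)$. It follows that $c_k$ exists and is unique, and that
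\[
z_{k+1}=O(\zeta),\qquad\gamma:=\e(c_k-\bar c_k)=O(\zeta).
\]
In the free problem, $\gamma=0$.

\smallskip\noindent\emph{Step 3: the linearized scheme.}
For $x\in\Sigma_{k+1}$ and $j=k-1,k$, define
\[
\mathcal M_jz(x)=\frac{\int_{\Sigma_j}G(x-q)z(q)\,dS_j}{\int_{\Sigma_j}G(x-q)\,dS_j},\qquad
\omega_j(x)=\e\,\frac{\varphi'(\bar U_j)}{\Psi'(\bar U_j)}\int_{\Sigma_j}G(x-q)\,dS_j.
\]
We have
\[
u_j-\bar u_j=-\int_{\Sigma_j}G(x-q)z_j\,dS_j+O(\zeta^2/\e^2),\qquad\nabla\bar u_j=\int_{\Sigma_j}G(x-q)\nu_j\,dS_j.
\]
Since $\nu_j(q)\cdot\nu_{k+1}(x)=1+O(|x-q|^2+\tau^2)$, the second formula gives $\partial_\nu\bar u_j=(1+O(\e^2))\int G\,dS_j$. In particular $\omega_j=\varphi'(\bar U_j)+O(\e)$. Put
\[
m=(1+\theta_k)\omega_k-\theta_k\omega_{k-1},\qquad\vartheta=\theta_k\omega_{k-1}/m.
\]
Expanding the equation $g_k(x+z_{k+1}\nu_{k+1})=c_k$ gives
\begin{equation}\label{e:lin}
\bigl(1+O(\e^2)\bigr)z_{k+1}=(1+\vartheta)\mathcal M_kz_k-\vartheta\mathcal M_{k-1}z_{k-1}+\frac\gamma m+O(\rho).
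\end{equation}
For both methods $m=1+O(\beta)$ and $0\le\vartheta=\theta_k+O(\beta)$. For ARM, \eqref{e:a} gives $\omega_k=1-a_k^2/4+O(\e)$ and $\omega_{k-1}=1-a_k^2+O(\e)$, so
\[
\vartheta=\theta_k\Bigl(1-\tfrac34(1+\theta_k)a_k^2\Bigr)+O(\e).
\]
Here $\e=o(\beta)$, and $a_k^2\ge c\beta$ for $k\ge K/\beta$. Let $\vartheta_*=\max\vartheta$, and set $K=T$ for SARM. Then for both methods
\begin{equation}\label{e:damp}
1-\vartheta_*^2\ge c\beta-C\beta\,\mathbf 1_{\{k<K/\beta\}}.
\end{equation}

\smallskip\noindent\emph{Step 4: comparison with a symmetric operator.}
Norms and inner products are now those of $L^2(\Sigma_k)$. For $p,q\in\Sigma_k$, let
\[
\kappa(p,q)=\bar\kappa\,e^{-|p-q|^2/4h},\qquad\tilde\kappa(p,q)=\e^{-n}e^{-|p-q|^2/8h}.
\]
The constant $\bar\kappa$ is chosen so that $\max_p\int\kappa(p,q)\,dS_k(q)=1$. It is comparable to $\e^{-n}$, and $\int\kappa\,dS_k=1+O(\e)$. Define
\[
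Lz(p)=\int\kappa(p,q)\bigl(z(p)-z(q)\bigr)\,dS_k(q),\qquad P=1-L,\qquad[z]^2=\langle Lz,z\rangle+\e^2\|z\|^2.
\]
The operator $P$ is the integral operator with kernel $\kappa$ plus multiplication by a nonnegative function. It is symmetric and Markov. The Gaussian kernel is positive definite, so $0\le P\le1$.

We claim that
\begin{equation}\label{e:forms}
\iint\tilde\kappa(p,q)\,|z(p)-z(q)|^2\,dS_k\,dS_k\le C[z]^2.
\end{equation}
Let $|p-q|\le r_0$, with $r_0$ a small constant. In the threefold composition of $\kappa$, restrict the two intermediate points to $\e$-neighborhoods of the trisection points of the geodesic from $p$ to $q$. This bounds the kernel of $P^3$ from below by
\[
c\,\e^{-n}\exp\Bigl(-\frac3{4h}\bigl(0.34\,|p-q|+2\e\bigr)^2\Bigr)\ge c\,\tilde\kappa(p,q).
\]
These pairs therefore contribute at most $C\langle(1-P^3)z,z\rangle\le3C\langle Lz,z\rangle$. For the other pairs, $\tilde\kappa\le C\e^2$. This proves \eqref{e:forms}.

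Let $q_j\in\Sigma_j$ correspond to $q\in\Sigma_k$. On each surface, the normal component of a chord is bounded by a constant times its squared length. So \eqref{e:pts} gives
\[
\frac{|x-q_j|^2}h=(\text{a function of }p)+\frac{|p-q|^2}h+O(\e)\Bigl(1+\frac{|p-q|^2}h\Bigr).
\]
The first term cancels in $\mathcal M_j$, whose kernel is thus $\kappa+O(\e)\tilde\kappa$. Both $\mathcal M_j$ and $P$ fix constants. By the Cauchy--Schwarz inequality and \eqref{e:forms}, we get $\|\mathcal M_jz-Pz\|\le C\e[z]$. With $\delta_k=z_{k+1}-z_k$, equation \eqref{e:lin} becomes
\begin{equation}\label{e:lin2}
\delta_k+Lz_k=\vartheta P\delta_{k-1}+\frac\gamma m+F,\qquad\|F\|\le C\e\bigl([z_{k-1}]+[z_k]+[z_{k+1}]\bigr)+C\rho.
\end{equation}
Passing from $\Sigma_{k-1}$ to $\Sigma_k$ changes $\kappa$ by $O(\tau)\tilde\kappa$. By \eqref{e:forms}, it changes $\langle Lz,z\rangle$ by at most $C\tau[z]^2$.

\smallskip\noindent\emph{Step 5: the energy estimate.}
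Define, on $\Sigma_k$,
\[
E_k=\langle P\delta_k,\delta_k\rangle+[z_{k+1}]^2,\qquad\bar E_k=\max_{j\le k}E_j,
\]
with $E_{-1}=0$. Let $s_k=\|\delta_k\|+\|\delta_{k-1}\|$. Since $\|\delta\|^2=\langle P\delta,\delta\rangle+\langle L\delta,\delta\rangle$, we have $s_k\le C\bar E_k^{1/2}$. Pair \eqref{e:lin2} with $2\delta_k$. The left side equals
\[
\|\delta_k\|^2+\langle P\delta_k,\delta_k\rangle+\langle Lz_{k+1},z_{k+1}\rangle-\langle Lz_k,z_k\rangle.
\]
Since $P^2\le P$, the momentum term satisfies
\[
2\langle\vartheta P\delta_{k-1},\delta_k\rangle\le\langle P\delta_{k-1},\delta_{k-1}\rangle+\vartheta_*^2\|\delta_k\|^2.
\]
Also $\e^2(\|z_{k+1}\|^2-\|z_k\|^2)\le2\e\bar E_k^{1/2}\|\delta_k\|$. With $\Theta=\e\bar E_k^{1/2}+\rho$, we obtain
\begin{equation}\label{e:en}
E_k-E_{k-1}+(1-\vartheta_*^2)\|\delta_k\|^2\le C\tau\bar E_k+C\Theta s_k+2\gamma\int\frac{\delta_k}m\,dS_k.
\end{equation}

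The last term is present only in the constrained problem. There $\int z_j\,dS_j=O(\rho)$ for $j\le k+1$. By \eqref{e:area}, with all integrals taken against $dS_k$,
\[
\int\delta_k=\e\int a_kHz_{k+1}+O(\Theta),\qquad\int\delta_{k-1}=\e\int a_{k-1}Hz_{k-1}+O(\Theta).
\]
The first relation in \eqref{e:a} produces a cancellation: $\int\delta_k-\theta_k\int\delta_{k-1}=O(\Theta+\tau s_k)$. Now integrate \eqref{e:lin2}, using $\int Lz=0$ and $\vartheta=\theta_k+O(\beta)$. This gives
\begin{equation}\label{e:gamma}
|\gamma|\le C(\Theta+\beta s_k).
\end{equation}
The formula for $\int\delta_k$ and $m=1+O(\beta)$ also give $|\int\delta_k/m|\le C(\sigma\bar E_k^{1/2}+\rho)$. Recall that $\e\sigma=\tau$ and $\beta\sigma=\e$. In both problems, the right side of \eqref{e:en} is therefore at most
\[
C\bigl(\tau\bar E_k+\e s_k\bar E_k^{1/2}+\rho^2/\tau\bigr).
\]
Since $\e^2=\tau\beta$, the middle term is at most $c'\beta s_k^2+C\tau\bar E_k$, with $c'$ as small as we wish.

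The same estimates hold at all earlier steps. Sum them, and absorb the terms $c'\beta s_j^2$ by \eqref{e:damp}. This gives
\[
\bar E_k\le C\sum_{j\le k}\bigl(\tau+\beta\,\mathbf 1_{\{j<K/\beta\}}\bigr)\bar E_j+C\rho^2/\tau^2.
\]
The coefficients are small and have bounded sum. By Gronwall's inequality, $\bar E_k\le C\rho^2/\tau^2$. Hence $\|z_j\|\le C\rho\e^{-3}$ for $j\le k+1$, and $|\gamma|\le C\rho\e^{-3}$ by \eqref{e:gamma}. Finally, $|\mathcal M_jz|\le C\e^{-n/2}\|z\|$, so \eqref{e:lin} gives
\[
|z_{k+1}|\le C\rho\,\e^{-3-n/2}\le C\e^{d+5}\le\zeta
\]
for small $\e$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:ARM} and~\ref{t:SARM}]
By Propositions~\ref{p:approx} and~\ref{p:stab}, $\partial D_k$ is a graph of height at most $\e^{d+4}$ over $\Sigma_k$, and $\Sigma_k$ is a graph of height $O(\eta)$ over $\partial D(t_k)$. This gives the error bounds. For any two sets,
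\begin{equation}\label{e:Qdiff}
Q(D)-Q(D')=\int(\chi_D-\chi_{D'})(1-u_D-u_{D'}).
\end{equation}
Hence $|Q(D_k)-Q(\bar D_k)|\le C\e^{d+4}$. The statement about $Q$ follows by applying \eqref{e:per} to the sets $\bar D_k$.
\end{proof}

\subsection{Restarts and other momentum weights}\label{s:restart}
RARM resets the momentum whenever a proposed step fails to improve the objective strictly \cite{KMO}. The next result shows that this does not remove the drag.

\begin{thm}[Sharpness of the exponent $2/3$]\label{t:restart}
Consider ARM for the free problem, with $h$ small.
\begin{enumerate}
\item[(i)] Under the hypotheses of Theorem~\ref{t:ARM}, $Q(D_{k+1})<Q(D_k)$ whenever $(k+1)h^{2/3}\le T$. Thus RARM makes no restart in this range, and Theorem~\ref{t:ARM} holds for it as well.
\item[(ii)] Let $D_0$ be a ball of radius $R_0$. Let $\theta_0=0$, and let the other weights $\theta_k\in[0,1]$ be arbitrary, possibly depending on $h$ and on the iterates. Then, as long as $R_k\ge R_0/2$, the iterates are concentric balls whose radii satisfy
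\[
0<R_k-R_{k+1}\le C(d,R_0)\,h^{2/3}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Expand $\bar g_k$ on $\Sigma_{k+1}$ using Lemma~\ref{l:profile}(i), \eqref{e:pts} and \eqref{e:a}. The result is
\[
a_k-\theta_ka_{k-1}+\tfrac12a_k^3=\e H+o(\e).
\]
Since $|H|\ge c$, induction shows that $a_k$ has the sign of $H$ and that $|a_k|\ge c\e$. At the point $p+\e s\nu_k(p)$, with $s$ between $0$ and $a_k$, the same lemma gives
\[
1-\bar u_k-\bar u_{k+1}=\Psi(a_k-s)-\Psi(s)+\e\bigl(H/\sqrt\pi+o(1)\bigr).
\]
The difference $\Psi(a_k-s)-\Psi(s)$ is $O(\sigma)$ and has integral zero in $s$. The volume element is $\e(1+O(\tau))\,ds\,dS_k$. So \eqref{e:Qdiff} yields
\[
Q(\bar D_k)-Q(\bar D_{k+1})=\e^2\int a_k\bigl(H/\sqrt\pi+o(1)\bigr)\,dS_k\ge c\e^3.
\]
Passing to the true iterates changes this by $O(\e^{d+4})$.

(ii) Fix $B$ with $B^3>4n/R_0$. Assume that $D_{k-1}$ and $D_k$ are concentric balls and that $a'=(R_{k-1}-R_k)/\e$ lies in $[0,B\sigma]$. For $k=0$, take $a'=0$. Let $g(s)$ be the value of the radial function $g_k$ at radius $R_k-\e s$. As in Step 2 of the proof of Proposition~\ref{p:stab}, $g$ has the sign of $s$ for $|s|\ge s_0$ and is strictly increasing on $[-s_0,s_0]$. Write $\theta=\theta_k$ and $H=n/R_k$. For $0\le s\le B\sigma$,
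\[
g(s)=s-\theta a'+\mathcal N_\theta(s,a')-\e H+o(\e),
\]
uniformly in $\theta$. In particular $g(0)<0$. The explicit terms are nonincreasing in $a'$. At $s=B\sigma$ we may therefore replace $a'$ by $s$, and get
\[
g(s)\ge(1-\theta)\bigl(s-\tfrac7{12}s^3\bigr)+\tfrac12s^3-\e H+o(\e)\ge\e\Bigl(\frac{B^3}2-\frac{2n}{R_0}\Bigr)+o(\e)>0.
\]
So $D_{k+1}$ is a ball, and $0<R_k-R_{k+1}<B\e\sigma=Bh^{2/3}$.
\end{proof}

\section{Examples and Iteration Counts}\label{s:ex}
We apply the theorems in three cases where the flows reduce to ordinary differential equations.

\subsection{The free problem for a ball}
The radius obeys $\dot R=-n/R$ in the limit of RM, $\dot R=-(2n/R)^{1/3}$ in the limit of ARM, and $\ddot R+\frac\alpha t\dot R=-n/R$ in the limit of SARM. To reach a fixed radius $R\in(0,R_0)$, the three methods need asymptotically
\[
\frac{R_0^2-R^2}{2n}\,h^{-1},\qquad\frac{3\bigl(R_0^{4/3}-R^{4/3}\bigr)}{4(2n)^{1/3}}\,h^{-2/3},\qquad t_R\,h^{-1/2}
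\]
steps, respectively. Here $t_R$ is the time at which the solution of the third equation, started from rest, reaches $R$.

\subsection{The free problem for an ellipse}
For $d=2$, the flow $V=(2H)^{1/3}$ is affine curve shortening \cite{ST}, up to a constant change of time scale. On a centered ellipse with semiaxes $a$ and $b$, $H^{1/3}$ equals the support function divided by $(ab)^{2/3}$. The ellipse therefore shrinks homothetically. As $h\to0$, ARM and RARM preserve its eccentricity up to any fixed time before extinction. Momentum thus changes the shapes through which the iteration passes, as well as its speed.

\subsection{The constrained problem for two balls}
By the Riesz rearrangement inequality, the minimum $Q^*$ of $Q$ at volume $|D_0|$ is attained by a ball $B^*$.

\begin{cor}\label{c:two}
Let $D_0$ be the union of two balls with radii $R_1<R_2$ whose centers are more than $R_1+(R_1^d+R_2^d)^{1/d}$ apart. Fix $\xi$ with $0<\xi<\Per(D_0)/\Per(B^*)-1$, and let $k_h$ be the first index for which $Q(D_k)\le(1+\xi)Q^*$ in the constrained problem. As $h\to0$, the quantity $h^{2/3}k_h$ for ARM and the quantity $h^{1/2}k_h$ for SARM converge to finite positive limits.
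\end{cor}

\begin{proof}
We look for flows by two balls with fixed centers and velocities $V_i=-\dot R_i$. The constraint gives $V_2=-qV_1$, where $q=(R_1/R_2)^n\in(0,1)$. The gap $x=R_2-R_1$ determines both radii, and $f(x)=n(1/R_1-1/R_2)$ is smooth, positive and increasing. Eliminating $\lambda$, the flows \eqref{e:cube} and \eqref{e:hyp} become, respectively,
\[
(1+q^3)V_1^3=2f(x)\qquad\text{and}\qquad\dot x(t)=t\int_0^1s^\alpha f(x(st))\,ds,
\]
where $\dot x=(1+q)V_1$. By Picard iteration, each has a smooth solution as long as $R_1>0$. In the first case $V_1\ge c$ and $V_2<0$, and in the second $\dot x\ge ct$. So $R_1$ tends to zero in finite time, and the balls stay disjoint. The derivative of the perimeter is $-\int HV\,dS$, a negative multiple of $R_1^nV_1f(x)$. Thus the perimeter decreases strictly to $\Per(B^*)$, and it equals $(1+\xi)\Per(B^*)$ at a unique time $t_\xi$. Apply Theorem~\ref{t:ARM} or~\ref{t:SARM} with $T$ slightly larger than $t_\xi$, and use \eqref{e:per} for $B^*$. This gives $\tau k_h\to t_\xi$.
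\end{proof}

\section{Discussion and Future Directions}\label{s:disc}
For the heat content, extrapolating the derivative of the objective and extrapolating the position of the interface lead to different continuum limits. Along the smooth flows considered here, the first raises the time step from $h$ to $h^{2/3}$ and loses its inertia. The second attains Nesterov's time step $h^{1/2}$. The drag responsible for the difference is cubic, so a linearization at an optimizer cannot detect it.

Several questions remain open. Our theorems concern fixed time intervals before singularities. They do not describe topological changes, or the limit $k\to\infty$ at fixed $h$. Theorem~\ref{t:ARM} needs $V\ne0$, because the drag supplies the damping in \eqref{e:damp}. This excludes a connected interface with a volume constraint, a case that Theorem~\ref{t:SARM} does cover.

The stability proof also uses the factorization of the Gaussian into normal and tangential parts. It does not apply as it stands to the Poisson and eigenvalue problems of \cite{KMO}, and it would be useful to find the analogue of $\Psi^{-1}$ for them. Finally, we have not studied spatial discretization, and a numerical comparison of ARM and SARM on grids and graphs remains to be done.

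\end{document}
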